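# Normalization-equivariant Denoisers: The Worst-Case Price of Equivariance in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Denoisers that commute with changes of contrast and brightness generalize well across noise levels, and Levac et al. (2025) use this property to train diffusion models from noisy data. Their theoretical justification requires the norm of an image to be independent of its direction, and its error term depends on the prior. We determine how far such a guarantee can be taken in mean square, for denoisers that receive the noise level as an input.

Every prior on $[0,1]^n$ admits one exactly normalization-equivariant denoiser whose error exceeds the minimum mean squared error (MMSE) by at most
$$(1+o(1))\,\sigma^2\sqrt{n/\pi}\;\log\big(\sqrt n/\sigma_{\min}^2\big)$$
at all noise levels $\sigma\ge\sigma_{\min}$. Here $n\to\infty$ and $\sigma_{\min}\to0$ with $\log(1/\sigma_{\min})=o(\sqrt n)$. We construct priors that attain this bound, including its constant. When norm and direction are independent, the worst-case price of scale equivariance over all $\sigma>0$ is of order exactly $\sigma^2\sqrt n$.

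## 1 Introduction

The gain and offset of an imaging system are largely arbitrary. It is therefore natural to ask that a denoiser for $y=x+\sigma\eta$, with $x\in\mathbb R^n$ and $\eta\sim\mathcal N(0,I)$, satisfy
$$D(\alpha y+\mu\mathbf 1,\alpha\sigma)=\alpha D(y,\sigma)+\mu\mathbf 1\qquad(\alpha>0,\ \mu\in\mathbb R).\tag{1}$$
This is *normalization equivariance*. The cases $\mu=0$ and $\alpha=1$ are *scale* and *shift* equivariance.

Levac et al. (2025) rely on (1) to denoise below the noise level of their training data. In support, they show that for certain priors the MMSE denoiser $D_P$ is close to an exactly equivariant one. This leaves open which priors have that property, and how close the two denoisers can be.

We answer these questions in the worst case. The excess risk of $D$ under a prior $P$, in units of the noise variance, is
$$\mathcal E_P(D,\sigma)=\sigma^{-2}\,\mathbb E\|D(y,\sigma)-D_P(y,\sigma)\|^2 .$$
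The identity map has excess risk at most $n$. Put $\rho=1/\sigma_{\min}$ and define the *price* of a symmetry $G$ by
$$\mathcal P_G(n,\rho)=\sup_{P\text{ on }[0,1]^n}\ \inf_{D\ G\text{-equivariant}}\ \sup_{\sigma\ge1/\rho}\mathcal E_P(D,\sigma).$$
Our main result (Theorems 3.4 and 4.2) is that, as $n,\rho\to\infty$ with $\log\rho=o(\sqrt n)$,
$$\mathcal P_G(n,\rho)=(1+o(1))\sqrt{n/\pi}\,\log K_G,\tag{2}$$
with $K_G$ as follows.

| $G$ | $K_G$ | further condition |
|---|---|---|
| shift | $\rho\sqrt n$ | none |
| scale | $\rho$ | $\log\rho/\log\log n\to\infty$ |
| normalization | $\rho^2\sqrt n$ | none |

In this range, equivariance costs a vanishing fraction of the noise energy for every bounded prior. Some limit on $\rho$ is necessary: if $\log\rho/\sqrt n\to\infty$, each price is $(1-o(1))n$. Under the independence hypothesis of Levac et al., the dependence on $\rho$ disappears from the price of scale equivariance, but the factor $\sqrt n$ remains (Theorem 5.1).

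## 2 Related Work

**Equivariant Denoisers.** Mohan et al. (2020) and Herbreteau et al. (2023) build equivariance into network layers, and Saied & Fleuret (2026) obtain it for arbitrary backbones. The closest result to ours is Theorem 3.1 of Levac et al. (2025). It treats smooth priors with $\|x\|$ independent of $x/\|x\|$, at sufficiently small noise. Its error involves a Fisher divergence and a constant that depends on the posterior.

Their proof approximates $D_P$ by an equivariant denoiser, and this approximation is what we optimize. Their final statement compares $D_P$ with its own rescaling, which cannot be accurate for all priors, as a nonzero point mass shows. We know of no earlier distribution-free upper bound on the price, and of no matching lower bound.

**Denoising with Unknown Parameters.** A scale-equivariant denoiser in effect knows the noise level but not the signal gain. Fozunbal (2010) bounds the regret of a misestimated gain in terms of Fisher information. Kadkhodaie et al. (2026) and Shen (2026) study the different problem of an unknown noise level, under structural assumptions such as low intrinsic dimension.

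**Information and Estimation.** We use the identity of Guo et al. (2005): if $\mathbb E\|X\|^2<\infty$, then
$$\frac{d}{d\log s}I(X;sX+\eta)=\mathbb E\big\|\eta-\mathbb E[\eta\mid sX+\eta]\big\|^2.\tag{3}$$
Proposition 3.2 is a relative of the mismatch formula of Verdú (2010), combined with a standard mixture bound from universal coding (Clarke & Barron, 1990).

**Random Codes.** The MMSE of a random code jumps at capacity (Merhav et al., 2010), and the transition has relative width $n^{-1/2}$ (Polyanskiy et al., 2010). Xun & Price (2026) exploit this window for query lower bounds in diffusion sampling. Our constructions use the same window, together with the binning and soft-covering ideas of Wyner (1975a,b).

## 3 Equivariant Denoising for Arbitrary Priors

Throughout, $c$ and $C$ are absolute positive constants, $n\ge16$, $\rho\ge1$, and $\varphi$ is the standard Gaussian density.

Put $s=1/\sigma$ and $z=y/\sigma=sx+\eta$. Every denoiser can be written as $D(y,\sigma)=y-\sigma f(z,\sigma)$, where $f$ estimates $\eta$. Then:

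- $D$ is scale-equivariant exactly when $f$ does not depend on $\sigma$.
- $D$ is shift-equivariant exactly when $f$ depends on $z$ only through its projection $z^\perp$ onto $\mathbf 1^\perp$.

Let $p_s$ be the density of $z$. The MMSE denoiser corresponds to $g_s=\mathbb E[\eta\mid z]=-\nabla\log p_s$, and the excess risk is $\int\|f-g_s\|^2p_s$. The price of equivariance is thus the value of two pieces of side information: the gain $s$ and the mean of $z$.

Write $\bar v$ for the projection of $v$ onto the ball of radius $\sqrt n$. If $g$ is any conditional expectation of $\eta$, Jensen's inequality gives
$$\mathbb E\|g-\bar g\|^2\le\mathbb E(\|\eta\|-\sqrt n)_+^2\le\operatorname{Var}\|\eta\|\le1.\tag{4}$$

**The Value of Side Information.** Let $(X,T)$ be independent of $\eta$, with $X$ bounded, and let $z=X+\eta$. Define
$$\imath=\log\frac{p(z\mid T)}{p(z)},\qquad \Delta=\mathbb E\big\|\mathbb E[\eta\mid z,T]-\mathbb E[\eta\mid z]\big\|^2 .$$
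We call $\Delta$ the *value* of $T$. It is the decrease in MMSE when $T$ is revealed, so the values of successively revealed variables add.

**Lemma 3.1.** *We have*
$$\Delta=\mathbb E\big[(n-\|\eta\|^2)\,\imath\big]=\mathbb E\langle X,\nabla_z\imath\rangle=\mathbb E\big[\langle X,\eta\rangle\,\imath\big].\tag{5}$$
*If $\mathbb Ee^{\imath}\le K$, then $\Delta\le\sqrt{n/\pi}\,\log K+3\sqrt n$.*

*Proof.* The gradient $\nabla_z\imath=\mathbb E[\eta\mid z]-\mathbb E[\eta\mid z,T]$ is bounded and has mean zero given $z$. Hence $\Delta=-\mathbb E\langle\eta,\nabla_z\imath\rangle=\mathbb E\langle X,\nabla_z\imath\rangle$. Gaussian integration by parts in these two expressions gives (5).

Let $\imath_0$ be $\imath$ truncated to $[0,\log K]$. Since $\mathbb Ee^{-\imath}\le1$ and $\mathbb Ee^{\imath}\le K$, we have $\mathbb P(|\imath-\imath_0|>u)\le2e^{-u}$, so $\mathbb E(\imath-\imath_0)^2\le4$. By Cauchy–Schwarz,
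$$\Delta\le\mathbb E(n-\|\eta\|^2)_+\log K+2\sqrt{2n}.$$
Finally, $\mathbb E(n-\|\eta\|^2)_+=2(n/2e)^{n/2}/\Gamma(n/2)\le\sqrt{n/\pi}$ by Stirling's inequality. ∎

Since $e^\imath$ also equals $p(T\mid z)/p(T)$, we may take either
$$K=\int\sup_tp(z\mid t)\,dz\qquad\text{or}\qquad K=\int\sup_zp(t\mid z)\,dt.\tag{6}$$
In particular, a binary variable has value at most $4\sqrt n$.

**Averaging over Noise Levels.** On a logarithmic scale of noise levels, the total excess risk can be made very small.

**Proposition 3.2.** *Let $P$ be supported on $[0,1]^n$, and let $\lambda=\log(\sigma_{\max}/\sigma_{\min})>0$. Some scale-equivariant $D$ satisfies*
$$\int_{\sigma_{\min}}^{\sigma_{\max}}\mathcal E_P(D,\sigma)\frac{d\sigma}\sigma\le\frac12+\log(1+\lambda\rho\sqrt n).$$

*Proof.* Let $\log S$ be uniform on $[\log\rho-\lambda,\log\rho]$ and independent of $(x,\eta)$. Let $q$ be the density of $Sx+\eta$, and take $f=-\nabla\log q$. The integral then equals $\lambda\Delta$, where $\Delta$ is the value of $S$. Differentiating under the expectation,
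$$\frac{d}{d\log s}\mathrm{KL}(p_s\|q)=\mathbb E\Big\langle sx,\nabla\log\frac{p_s}{q}(sx+\eta)\Big\rangle .$$
By (5), the average of the right side over $S$ is $\Delta$. Hence $\lambda\Delta\le\mathrm{KL}(p_\rho\|q)$.

Let $h=\min\{\lambda,1/(\rho\sqrt n)\}$. The values $s\in[\rho e^{-h},\rho]$ have weight $h/\lambda$ in the mixture $q$, and each satisfies $\mathrm{KL}(p_\rho\|p_s)\le n(\rho-s)^2/2\le1/2$. By convexity, $\mathrm{KL}(p_\rho\|q)\le\log(\lambda/h)+1/2$. ∎

**One Denoiser for All Noise Levels.** The next lemma converts bounds on averages into uniform bounds.

**Lemma 3.3.** *Consider any family of laws for $X$, observed as $z=X+\eta$. Let $\mathcal F$ consist either of all measurable maps of $z$, or of all measurable maps of $z^\perp$. Suppose that for every finitely supported probability distribution on the family, some $f\in\mathcal F$ has average excess risk at most $V$. Then one $f\in\mathcal F$ has excess risk at most $V+3\sqrt n$ under every law in the family.*

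*Proof.* We may assume $V\le n$, since otherwise $f=0$ works. By (4) and nonexpansiveness of the projection, $\bar f$ has average excess risk at most $(\sqrt V+1)^2\le V+3\sqrt n$.

The maps in $\mathcal F$ bounded by $\sqrt n$ form a convex, weakly compact subset of $L^2(\varphi)$. On this set each excess risk is convex and continuous, hence weakly lower semicontinuous. The average risk is linear in the weights. These are the hypotheses of the minimax theorem of Fan (1953), which lets us exchange the minimum over $f$ with the supremum over weights. ∎

**Theorem 3.4.** *For all $n\ge16$, all $\rho\ge1$, and each of the three symmetries,*
$$\mathcal P_G(n,\rho)\le\sqrt{n/\pi}\,\log K_G+C\sqrt n\,\log\log(n\rho).$$

*Proof.* Let $S$ have any finitely supported law on $(0,\rho]$, independent of $(x,\eta)$, and let $z=Sx+\eta$. We bound the decrease in MMSE from $z^\perp$ to $z$, and then from $z$ to $(z,S)$.

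*Step 1: the mean.* Let $T=\langle z,\mathbf 1\rangle/\sqrt n$. The pair $(Sx^\perp,T)$ is independent of $\eta^\perp$. Given $z^\perp$, the law of $T$ is a mixture of unit-variance Gaussians with means in $[0,\rho\sqrt n]$. The second formula in (6) therefore gives $K\le1+\rho\sqrt{n/2\pi}$.

Apply Lemma 3.1 in $\mathbf 1^\perp$. The remaining coordinate of $\eta$ contributes at most $1$, so
$$\mathbb E\big\|\mathbb E[\eta\mid z]-\mathbb E[\eta\mid z^\perp]\big\|^2\le\sqrt{n/\pi}\,\log(\rho\sqrt n)+C\sqrt n.\tag{7}$$

*Step 2: few gains are difficult.* Divide $(0,\rho]$ into cells of equal length $\varepsilon$, where $\frac12\le\varepsilon\sqrt{n\log n}\le1$. Proposition 3.2 provides a map $f$ whose excess risk $\mathcal E(s)$ satisfies
$$\int_\varepsilon^\rho\mathcal E(s)\frac{ds}{s}\le C\log(n\rho).$$
Call a cell *bad* if it is the first cell or if $\mathcal E>\sqrt n$ throughout it. Call it *good* otherwise. Each bad cell after the first contributes at least $\sqrt n\,\varepsilon/\rho$ to the integral. Hence there are at most $C\rho\log^{3/2}(n\rho)$ bad cells.

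Since $\|\partial_sp_s\|_1\le\sqrt n$, every cell $J$ satisfies $\int\sup_{s\in J}p_s\le1+\varepsilon\sqrt n\le2$. Consequently
$$\int\sup_{s\text{ in a bad cell}}p_s(z)\,dz\le C\rho\log^{3/2}(n\rho).\tag{8}$$

*Step 3: $\bar f$ works throughout each good cell.* Let $s$ and $t$ lie in the same good cell, with $\mathcal E(t)\le\sqrt n$. For $k=\log n$, joint convexity gives
$$\int p_s^{k+1}p_t^{-k}\le\exp\big(k(k+1)n\varepsilon^2/2\big)\le n.$$
By Markov's inequality, $\Omega=\{p_s\le e^2p_t\}$ has $p_s$-probability at least $1-1/n$. Lemma 3.1, applied to a fair choice between $s$ and $t$, gives
$$\frac12\int\frac{p_sp_t}{p_s+p_t}\|g_s-g_t\|^2\le4\sqrt n.$$
On $\Omega$ we have $p_s\le(1+e^2)p_sp_t/(p_s+p_t)$. Off $\Omega$ we use $\|\bar f-\bar g_s\|^2\le4n$. Thus
$$\int\|\bar f-\bar g_s\|^2p_s\le4+2\int_\Omega\|f-g_t\|^2p_s+2\int_\Omega\|g_t-g_s\|^2p_s\le C\sqrt n.$$
By (4), $\bar f$ has excess risk at most $C\sqrt n$ at $s$.

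*Step 4: the gain.* First reveal whether $S$ lies in a good cell. This bit has value at most $4\sqrt n$. If the cell is good, the remaining value of $S$ is at most $C\sqrt n$, because the conditional Bayes estimator does at least as well as $\bar f$. If the cell is bad, apply Lemma 3.1 with (6) and (8). Altogether,
$$\mathbb E\big\|\mathbb E[\eta\mid z,S]-\mathbb E[\eta\mid z]\big\|^2\le\sqrt{n/\pi}\,\log\rho+C\sqrt n\log\log(n\rho).\tag{9}$$

For shift equivariance, use (7) with $S$ constant, separately at each noise level. For scale equivariance, use (9) and Lemma 3.3. For normalization equivariance, add (7) and (9) and use Lemma 3.3 for maps of $z^\perp$. ∎

The proof explains why scale is cheaper than shift. Both the gain and the mean can take about $\rho\sqrt n$ distinguishable values. However, Proposition 3.2 limits the total cost of ignoring the gain. Up to logarithms, only a fraction $n^{-1/2}$ of the gains can therefore be difficult.

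**Posterior Sampling.** Run the continuous-time reverse diffusion from a measurement at level $\sigma_{\max}$ down to $\sigma_{\min}$, using the denoiser of Proposition 3.2. By Girsanov's theorem, the integral in that proposition is the Kullback–Leibler divergence of the exact path law from this one, averaged over the measurement. Scale equivariance therefore need only cost the sampler a logarithmic number of nats for the whole image.

## 4 Priors That Attain the Price

We build a prior from many codebooks and let contrast and brightness indicate which one is in use. The MMSE denoiser reads this label and searches one codebook. An equivariant denoiser must search their union.

**Codebook Size and MMSE.** Draw $m$ words independently and uniformly from $[0,R]^d$. Let $M(m,R)$ be the MMSE for a uniformly chosen word in unit Gaussian noise, averaged over the codebook. Let $I(R)=I(X;X+\eta)$ for a scalar $X$ uniform on $[0,R]$. The following lemma is proved in Appendix A.

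**Lemma 4.1.** *Let $d,R,L\to\infty$ with $L=o(d)$. Let $m$ and $K$ be integers with $\log K=(1+o(1))L$ and $\log m=dI(R)-L/2+o(\sqrt d)$. Then*
$$M(Km,R)-M(m,R)\ge(1-o(1))\,d\,\operatorname{erf}\Big(\frac L{2\sqrt d}\Big).$$

**Theorem 4.2.** *Let $n,\rho\to\infty$. If $G$ is scale equivariance, assume also that $\log\rho/\log\log n\to\infty$. Then*
$$\mathcal P_G(n,\rho)\ge(1-o(1))\,n\,\operatorname{erf}\Big(\frac{\log K_G}{2\sqrt n}\Big).$$

*Proof.* *The prior.* Set
$$k=\Big\lceil\frac n{\log n}\Big\rceil,\quad d=n-2k,\quad h=\frac{\log^2n}{\rho\sqrt n},\quad A=\max\Big\{1,\Big\lfloor\frac\rho{\log^3n}\Big\rfloor\Big\},\quad B=\Big\lfloor\frac1{2h}\Big\rfloor .$$
For scale equivariance alone, replace $B$ by $1$. For shift equivariance alone, replace $A$ by $1$. In each case
$$\log(AB)=\log K_G+O(\log\log n)=(1+o(1))\log K_G .$$
If $A$ or $B$ exceeds $\lfloor\exp(n^{2/3})\rfloor$, reduce it to that value. With $L=\log(AB)$, it suffices to prove the lower bound $(1-o(1))\,d\operatorname{erf}(L/(2\sqrt d))$, because the error function is $1-o(1)$ whenever this reduction occurs.

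Let $m=\lceil\exp(dI(\rho/4)-L/2)\rceil$. Draw independent uniform words $c_{abi}\in[0,1]^d$ for $0\le a<A$, $0\le b<B$ and $1\le i\le m$. The prior chooses $(a,b,i)$ uniformly and outputs
$$x=\tfrac14e^{ah}\,(c_{abi},\mathbf 1_k,\mathbf 0_k)+bh\,\mathbf 1 .$$
Since $(A-1)h\le1/(\sqrt n\log n)$, this image lies in $[0,1]^n$.

We average over the noise levels $\sigma_j=e^{jh}/\rho$, with $j$ uniform on $\{0,\dots,A-1\}$. Put $l=a-j$ and $R_l=\frac\rho4e^{lh}$. All risks below are in units of $\sigma_j^2$.

*The MMSE denoiser.* The noise in the mean of each of the last two blocks has standard deviation at most $2h(\log n)^{-3/2}$. These two means therefore determine $(a,b)$, except with probability $\exp(-c\log^3n)$.

Consider the estimator that decodes $(a,b)$, computes the corresponding conditional mean of $\eta$, and projects it onto the ball of radius $\sqrt n$. The projection costs at most $1$ by (4), and decoding failures cost $o(1)$. Averaged over codebooks and $j$, the MMSE is thus at most
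$$\mathbb E\,M(m,R_l)+2.\tag{10}$$

*An equivariant denoiser.* Its estimate of $\eta$ is a function, not depending on $j$, of
$$R_l\,(c_{abi},\mathbf 1_k,\mathbf 0_k)+\eta .$$
Revealing $l$ can only help it. Given $l$, the triple $(a,b,i)$ is uniform over $(A-|l|)Bm$ possibilities, and the last two blocks carry no information about it. Averaged over codebooks, the smallest risk of an equivariant denoiser is therefore at least
$$\mathbb E\,M\big((A-|l|)Bm,R_l\big).\tag{11}$$

*Comparison.* By (3), $I$ is $1$-Lipschitz in $\log R$. Hence
$$d\,|I(R_l)-I(\rho/4)|\le n|l|h=o(\sqrt d).$$
With probability $1-o(1)$ we have $A-|l|\ge A/\log n$. For these $l$, Lemma 4.1 applies uniformly with $K=(A-|l|)B$. For the other $l$, the difference $M(Km,R_l)-M(m,R_l)$ is nonnegative, since it is the value of revealing the codebook.

Subtracting (10) from (11) gives the required bound on average over codebooks. Some realization of the codebooks therefore attains it. ∎

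Since $\operatorname{erf}(u)\sim2u/\sqrt\pi$ as $u\to0$, Theorems 3.4 and 4.2 together prove (2). If $\log\rho/\sqrt n\to\infty$, Theorem 4.2 gives the price $(1-o(1))n$.

The constant has a simple interpretation. The log-likelihood ratio of the true word is nearly Gaussian with variance $n/2$. With probability about $\log K_G/\sqrt{\pi n}$, it is large enough to identify the word within one codebook but too small to identify it within the union. On that event the equivariant denoiser loses the entire noise energy $n$.

## 5 Extension to Factorized Priors

We now adopt the independence hypothesis of Levac et al. No bound on the amplitude or the noise level is needed in this section.

**Theorem 5.1.** *Consider priors with $x\ne0$ almost surely and $\|x\|$ independent of $U=x/\|x\|$.*

*(a) Every such prior admits a scale-equivariant $D$, depending only on the law of $U$, with $\mathcal E_P(D,\sigma)\le C\sqrt n$ for all $\sigma>0$.*

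*(b) For all large $n$ there is such a prior, with a smooth positive density on $\mathbb R^n\setminus\{0\}$, for which every scale-equivariant $D$ has $\sup_\sigma\mathcal E_P(D,\sigma)\ge c\sqrt n$.*

*Proof of (a).* Let $z=rU+\eta$, where $r>0$ is independent of $(U,\eta)$ and has any finitely supported law. We show that $r$ has value at most $C\sqrt n$. Lemma 3.3 then gives one $f$ that is within $C\sqrt n$ of the MMSE for every fixed $r$. Averaging over $r=\|x\|/\sigma$ proves (a), since revealing $r$ can only lower the MMSE.

Reveal in turn the bit $1\{r\ge\sqrt n\}$, the integer $T=\lfloor r\rfloor$, and $r$ itself. The first has value at most $4\sqrt n$. So does the third, because $\|\partial_rp(\cdot\mid r)\|_1\le1$ gives $K\le2$ in (6).

For the second, condition on the bit. Let $\Lambda=-\log p(T\mid z)\ge0$, so that $\imath=-\Lambda-\log p(T)$. The last term does not contribute to (5), and hence
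$$\Delta=\mathbb E\big[(\|\eta\|^2-n)\Lambda\big]=-\mathbb E\big[\langle U,\eta\rangle\,r\Lambda\big].\tag{12}$$
Put $\hat r=(\|z\|^2-n)_+^{1/2}$ and $w(t\mid z)=\frac13e^{-|t-\hat r|}$. These weights sum to at most one over integers $t$. It follows that $V=\log_+\big(w(T\mid z)/p(T\mid z)\big)$ satisfies $\mathbb P(V>u)\le e^{-u}$. Moreover,
$$\Lambda\le3+V+|r-\hat r|,\qquad |r-\hat r|\le\frac{\big|\|z\|^2-n-r^2\big|}{r}\le2|\langle U,\eta\rangle|+\frac{\big|\|\eta\|^2-n\big|}r .$$
If $r\ge\sqrt n$, then $\mathbb E\Lambda^2\le C$, and we apply Cauchy–Schwarz to the first expression in (12). If $r<\sqrt n$, then $\mathbb E(r\Lambda)^2\le Cn$, and we use the second. In both cases $\Delta\le C\sqrt n$. ∎

*Proof of (b).* Let $x=U$ be uniform on a codebook of $m=\lceil2^{n/2}\rceil$ independent uniform unit vectors. For a fair bit $T$, set
$$z=rx+\eta,\qquad r=\sqrt n\,e^{(t+T)/\sqrt n},\qquad J(t)=I(T;z),$$
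where the information is computed for a fixed codebook.

By (3), applied with and without conditioning on $T$, the value of $T$ is $\sqrt n\,J'(t)$. Every scale-equivariant denoiser has at least this excess risk at one of the two noise levels $1/r$. It therefore suffices to show that $J(\theta)-J(-\theta)\ge c$ for some constant $\theta$.

Let $j(a)=I(T;aT+\eta_1)$, which is strictly increasing for $a\ge0$. Write $o_\theta(1)$ for terms that vanish when $n\to\infty$ and then $\theta\to\infty$. We use the fact that mutual information with a bit is uniformly continuous in total variation.

*At $t=\theta$.* The angle $\gamma$ between $U$ and $z$ is acute with high probability, and
$$\sin^2\gamma=\tfrac12\big(1-(\theta+O_{\mathbb P}(1))/\sqrt n\big).$$
A cap of acute angle $\gamma$ has normalized measure at most $\sin^{n-1}\gamma$. By a union bound, $U$ is the word closest in angle to $z$ with probability $1-o_\theta(1)$. We can then compute $\langle U,z\rangle\sim\mathcal N(r,1)$, and the two values of $r$ differ by $1+o(1)$. Thus $\mathbb EJ(\theta)\ge j(1)-o_\theta(1)$.

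*At $t=-\theta$.* Fix $T$. Let $p$ be the density of $z$, and let $p^\circ$ be its average over codebooks, which is rotation invariant. Let $q$ be the $\mathcal N(0,2I)$ density.

Discard each term $\varphi(z-ru)$ of the mixture $p$ wherever it exceeds $mq(z)/n$. What remains has variance at most $q(z)p^\circ(z)/n$ over codebooks. Therefore
$$\mathbb E\|p-p^\circ\|_1\le2\,\mathbb P\big(\varphi(\eta)>mq(z)/n\big)+n^{-1/2}=o_\theta(1),$$
where the last step uses
$$\log\frac{\varphi(\eta)}{q(z)}=\frac n2\log2-\frac{\|\eta\|^2}2+\frac{\|z\|^2}4=\frac n2\log2-\Big(\frac\theta2+O_{\mathbb P}(1)\Big)\sqrt n .$$

Under the rotation-invariant laws, $\|z\|^2$ is sufficient for $T$. It is distributed as the independent sum $(r+\eta_1)^2+\chi^2_{n-1}$, and each standardized summand converges to a Gaussian in total variation. The sum has variance $(6+o(1))n$, and its two means differ by $(2+o(1))\sqrt n$. Hence $\mathbb EJ(-\theta)\le j(\sqrt{2/3})+o_\theta(1)$.

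For a large constant $\theta$, some codebook therefore has $J(\theta)-J(-\theta)\ge c$. Both terms are continuous under weak convergence of the prior. We may thus smooth the radial and angular laws independently, keeping a finite second moment and half of this gap. ∎

## 6 Conclusion

For priors on $[0,1]^n$, the worst-case price of normalization equivariance is asymptotically $\sqrt{n/\pi}\,\log(\rho^2\sqrt n)$ when $n,\rho\to\infty$ and $\log\rho=o(\sqrt n)$. For scale equivariance, independence of norm and direction removes the logarithm and leaves a price of order $\sqrt n$.

These results concern approximation, and our denoisers depend on the prior. They also limit what equivariance can explain about learning. Since every bounded prior has a nearly optimal equivariant denoiser, the existence of one does not restrict the prior. It cannot by itself overcome the deconvolution barriers described by Daras et al. (2025) and Lu et al. (2025).

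Two gaps remain. When $\log\rho$ is of order $\sqrt n$, our bounds agree only up to a constant factor. For scale equivariance alone, we have not determined the price when $\rho$ is at most polylogarithmic in $n$.

## A Appendix

### A.1 Proof of Lemma 4.1

Split a codebook of $Km$ words into $K$ groups of size $m$. Let $x$ be the chosen word and $z=x+\eta$. Let $\hat x_{\rm all}$ be the posterior mean given $z$ and the codebook, and let $\hat x_{\rm grp}$ be the posterior mean when the group is also known. Then
$$M(Km,R)-M(m,R)=\mathbb E\|\hat x_{\rm grp}-\hat x_{\rm all}\|^2.\tag{13}$$

All probabilities below include the draw of the codebook. Thus $x$ is uniform on $[0,R]^d$, and the other words are independent of $(x,z)$. Let $p$ be the density of $z$ and put $\ell(c)=\log(\varphi(z-c)/p(z))$. Given $z$, the word $x$ has density $R^{-d}e^{\ell}$ on the cube.

**The critical window.** Let $\Phi$ be the standard normal distribution function and $\omega(t)=\Phi(t)-\Phi(t-R)$. Then
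$$\ell(x)=\sum_{i=1}^d\Big(\log\frac R{\sqrt{2\pi}}-\frac{\eta_i^2}2-\log\omega(z_i)\Big).$$
Given $z$, the $\eta_i$ are independent standard Gaussians, each conditioned on an interval of probability $\omega(z_i)$. Since $z_1$ has density $\omega/R$,
$$\mathbb E\log^2\omega(z_1)=\frac1R\int\omega\log^2\omega=O(1/R).$$
In particular, $\omega(z_1)\to1$ in probability. Each conditional moment $\mathbb E[\eta_1^k\mid z_1]$ therefore converges in probability to $\mathbb E\eta_1^k$. It also converges in $L^2$, since it is bounded in $L^4$.

It follows that $I(R)=\log(R/\sqrt{2\pi e})+o(1)$. By Chebyshev's and Markov's inequalities, with probability $1-o(1)$ the observation $z$ is *typical*, meaning that
$$\mathbb E[\ell(x)\mid z]=dI(R)+o(\sqrt d),\qquad\operatorname{Var}(\ell(x)\mid z)=(\tfrac12+o(1))d,$$
$$\sum_i\mathbb E[\eta_i^6\mid z]\le16d,\qquad\mathbb E[\|\eta\|\mid z]\le2\sqrt d .$$
For typical $z$, the Berry–Esseen theorem puts the conditional distribution function of $\ell(x)$ within $O(d^{-1/2})$ of the Gaussian one with the same mean and variance.

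Let $u=\sqrt L$ and $\tau=\log(Km)-u$. Let $\mathcal W$ be the event that $z$ is typical, $\|\eta\|\le2\sqrt d$, and
$$\log m+u\le\ell(x)\le\tau .$$
This interval has length $(1+o(1))L$ and midpoint $dI(R)+o(\sqrt d+L)$. Because $L\to\infty$, both the Berry–Esseen error and $\mathbb P(\|\eta\|>2\sqrt d)\le1/d$ are negligible. Hence
$$\mathbb P(\mathcal W)=(1+o(1))\operatorname{erf}\Big(\frac{L}{2\sqrt d}\Big)\gg d^{-1/2}.\tag{14}$$
The same approximation gives $\mathbb P(\ell(x)\le\tau\mid z)\ge1/3$ for typical $z$.

**Within its group, the word is recovered.** Summing over the other words $c$ of the group,
$$\|\hat x_{\rm grp}-x\|\le e^{-\ell(x)}\sum_ce^{\ell(c)}\|c-x\|.$$
Given $(x,z)$ in $\mathcal W$, the right side has expectation at most
$$me^{-\ell(x)}\big(\|\eta\|+\mathbb E[\|\eta\|\mid z]\big)\le4e^{-u}\sqrt d .$$
So $\|\hat x_{\rm grp}-x\|=o(\sqrt d)$ with probability $1-o(1)$ given $\mathcal W$.

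**Within the union, the word is lost.** Let $\Sigma=\sum_ce^{\ell(c)}1\{\ell(c)\le\tau\}$, summed over all $Km-1$ other words. Given $(x,z)$ in $\mathcal W$, the mean of $\Sigma$ is at least $(Km-1)/3$, and its variance is at most $e^\tau$ times its mean. Thus $\Sigma\ge Km/4$ with probability $1-o(1)$. In that case the posterior weight of $x$ is at most $4e^{-u}$, and
$$x-\hat x_{\rm all}=(1-o(1))(x-\tilde x),$$
where $\tilde x$ is the likelihood-weighted mean of the other words.

Given $z$, the vector $\tilde x$ is independent of $x$. A ball of radius $\sqrt{vd}$ has volume at most $(2\pi ev)^{d/2}$. For each fixed $\epsilon\in(0,1)$, therefore,
$$\mathbb P\big(\mathcal W,\ \|x-\tilde x\|^2\le(1-\epsilon)d\big)\le R^{-d}e^\tau\big(2\pi e(1-\epsilon)\big)^{d/2}=e^{o(d)}(1-\epsilon)^{d/2}.$$
By (14), this is $o(\mathbb P(\mathcal W))$.

Combining the two estimates, $\|\hat x_{\rm grp}-\hat x_{\rm all}\|^2\ge(1-o(1))d$ with probability $1-o(1)$ given $\mathcal W$. Equations (13) and (14) complete the proof. ∎
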